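# No Best Attention Mask: A Covering Law for Sparse Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Transformers restrict self-attention to a mask, which is either designed by hand or learned. Which mask is better at a given sparsity? Universal approximation theorems cannot say, because they hold for all connected masks. We answer the question for numerically stable Transformers. Let $\kappa(M,G)$ be the number of relabelled copies of a mask $G$ needed to cover a mask $M$. Once $O(n\log n)$ routing positions are available, the depth that a Transformer with mask $G$ needs to approximate one softmax head with mask $M$ equals $\kappa(M,G)$, up to polylogarithmic factors. The lower bound uses no complexity conjecture, allows feed-forward layers of any size, and has an average-case form. It follows that no sparse mask is best. Local attention can replace global tokens, but not conversely. Every fixed mask loses a polynomial factor to some Toeplitz mask of the same sparsity, and all Toeplitz masks together lose a polynomial factor to a typical unstructured mask. With $k$ entries per row, the price of fixing the mask in advance is $\min(k,n/k)$, up to polylogarithmic factors.

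## 1. Introduction

Self-attention (Vaswani et al., 2017) compares all $n^2$ pairs of tokens. To reduce this cost, sparse Transformers keep only the pairs in a mask built from windows, strides, global tokens or random links (Child et al., 2019; Li et al., 2019; Beltagy et al., 2020; Zaheer et al., 2020).

Shi et al. (2021) asked which positions of the attention matrix matter, and which mask should be chosen for a given sparsity. They proved that the diagonal can be removed without losing universal approximability. They also learned masks, both unstructured and Toeplitz, that outperformed hand-designed ones. This raises a basic question. Does searching for a mask buy expressive power, or could one well-designed mask imitate all the others with a few more layers?

Existing theory does not decide this. With unrestricted feed-forward layers, universality needs only enough attention layers to connect all tokens (Cheng et al., 2025). Counting positions does not help either, since the masks being compared have the same size.

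In this paper, we compare masks by the depth that one needs to imitate another. We require the network to be stable, meaning that it does not greatly amplify small perturbations of its activations. There is an obvious way to imitate $M$ with $G$: move copies of the queries and keys to new positions, attend along $G$, and repeat until every pair in $M$ has been compared. We show that this is essentially optimal for every pair of masks. Superposing tokens, hashing them by content, and learning a bias for each position save at most a polylogarithmic factor. The comparison of masks thus becomes a combinatorial covering problem, which we then study for hand-designed, learned and pruned masks.

## 2. Related Work

### 2.1 Transformer Block and Masked Self-Attention

Throughout, $n$ is a sufficiently large power of two, and $C$ denotes an absolute constant that may change between statements. A *mask* is a set $M\subseteq[n]^2$. We write $I$ for the diagonal and
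$$\Lambda=\{(a,b): |a-b|\in\{1,2,4,\dots\}\}$$
for the symmetric LogSparse mask without its diagonal. A head with mask $M$ maps $X=(x_1,\dots,x_n)\in\mathbb R^{n\times d}$ to
$$\mathrm{Attn}_M(X)_i=\sum_{j:(i,j)\in M}A_{ij}v_j,\qquad A_{ij}\propto e^{q_i\cdot k_j},$$
where $q_i,k_i,v_i$ are linear in $x_i$. An empty row outputs zero.

Let $\mathcal G$ be a family of symmetric masks. A *$\mathcal G$-Transformer* of depth $L$ and width $w$ is a composition $T_L\circ\dots\circ T_1$ of sublayers of two kinds.

- A *token-wise sublayer* applies an arbitrary function to each token. The function may depend on the position. The embedding $T_1:\mathbb R^{n\times d}\to\mathbb R^{n\times w}$ is of this kind.
- An *attention sublayer* computes
$$T(h)_a=h_a+\sum_{\text{heads}}\sum_b \operatorname{softmax}_b\big(h_a^\top Wh_b+Q_{ab}\big)Vh_b .$$
Each head has its own $W,V,Q$ and its own mask $G\in\mathcal G$. The additive mask satisfies $Q_{ab}=-\infty$ outside $G$, and is arbitrary in $\mathbb R\cup\{-\infty\}$ on $G$.

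The output is read from the leading coordinates of the last state. The family $\mathcal G$ may be a single hand-designed mask or a whole search space.

### 2.2 Sparse Transformers

Yun et al. (2020), Zaheer et al. (2020), Shi et al. (2021) and Cheng et al. (2025) prove universality under various conditions on the mask. Wang et al. (2022) and Li and Guo (2026) study masks through information flow and reachability.

Zaheer et al. (2020) also show that near-linear masks need $n^{1-o(1)}$ layers for a task solved by one dense layer, assuming the Orthogonal Vectors Conjecture. Further conditional hardness results appear in Alman and Song (2023) and Haverbeck et al. (2026). Such bounds concern total work, so they do not distinguish masks of equal size. Sanford et al. (2023) prove communication lower bounds for attention, and Ye et al. (2026) and Ding (2026) give lower bounds for mechanisms that select keys by content. To our knowledge, no earlier result determines the cost of replacing one arbitrary mask by another.

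Covering arguments are familiar when data items are *assumed* to move intact, as in sparse matrix–vector multiplication over semirings (Bender et al., 2010) and the acquaintance time of a graph (Benjamini et al., 2014). Here we must derive that behaviour from stability. Our plan of combining low sensitivity with a planted structure follows Rossman's (2008) lower bound for constant-depth circuits.

## 3. When Can One Mask Replace Another?

### 3.1 Stable Transformers

Lipschitz constants refer to the entrywise maximum norm.

**Definition 1.** A Transformer is *$K$-stable* if the following hold for some $1\le R\le K$.

1. The width, the number of heads per sublayer, and the entries of all $W,V$ are at most $K$ in absolute value. On every input, all hidden states lie in $[-R,R]^{n\times w}$.
2. Every composition $T_{\ell'}\circ\dots\circ T_\ell$ is $K$-Lipschitz, on $\mathbb R^{n\times d}$ if $\ell=1$ and on $[-4R,4R]^{n\times w}$ otherwise.
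3. The token-wise functions after $T_1$ are $C^2$, with second partial derivatives bounded by $K$ on $[-4R,4R]^w$.

Neither the additive masks nor the sizes of the feed-forward networks are restricted.

Ordinary networks of moderate depth are automatically stable. Suppose the embedding is bounded, the activation is GELU, and all dimensions and weights are at most $B$. At constant depth, $K=B^{O(1)}$. If each sublayer is followed by layer normalization with regularizer at least $1/B$, then $K=B^{O(L)}$. This is $n^{o(1)}$ when $B$ is polylogarithmic and $L=o(\log n/\log\log n)$.

### 3.2 The Covering Number

**Definition 2.** A *copy* of $G$ is a set
$$\{(\varphi(a),\psi(b)):(a,b)\in G\},$$
where $\varphi,\psi:[n]\to[n]$ are arbitrary maps. The *covering number* $\kappa(M,\mathcal G)$ is the least number of copies of masks in $\mathcal G\cup\{I\}$ whose union contains $M$. For a probability distribution $\lambda$ on $[n]^2$, let $\tau(\lambda)$ be the largest $\lambda$-mass of one such copy.

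One should think of position $a$ as holding query $\varphi(a)$ and key $\psi(a)$. A token may be held at several positions. Any $n$ pairs form a copy of $I$, so
$$\kappa(M,\mathcal G)\le\lceil |M|/n\rceil,\qquad \tau(\lambda)\ge 1/n. \tag{1}$$
For the same reason, adding $\Lambda$ to $\mathcal G$ changes $\kappa$ by a factor of at most $2\log_2n$.

### 3.3 The Covering Law

The hard target is one ordinary head. Let $r=\lceil\ln^8n\rceil$ and $d=2r+1$, and split each token as $x_i=(q_i,k_i,v_i)\in\mathbb R^r\times\mathbb R^r\times\mathbb R$. Let $F_M=\mathrm{Attn}_M$ for these coordinate projections. Write $D_i$ for the size of row $i$ of $M$, and put $\lambda_M(i,j)=1/(nD_i)$ on $M$.

**Theorem 1.** *Let $M$ be a nonempty mask, let $\mathcal G$ be a family of symmetric masks, and let $\kappa=\kappa(M,\mathcal G)$.*

*(a) Let $B\ge2$. Every head with mask $M$ whose dimensions and weights are bounded by $B$ is approximated within $1/B$ on $[-B,B]^{n\times d}$ by a $(B\ln n)^C$-stable $(\mathcal G\cup\{\Lambda\})$-Transformer of depth at most $C\kappa\ln n$.*

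*(b) If a $K$-stable $\mathcal G$-Transformer $g$ of depth $L$ approximates $F_M$ within $1/20$ on $[-\ln n,\ln n]^{n\times d}$, then*
$$L\ge \frac{\kappa}{(K\ln n)^C}.$$

*(c) Suppose all $D_i\ge2$. If such a Transformer only satisfies $\frac1n\sum_i\mathbb E|g(X)_i-F_M(X)_i|\le1/20$ for standard Gaussian $X$, then*
$$L\ge\frac1{\tau(\lambda_M)(K\ln n)^C}.$$

*Without condition 3 of Definition 1, for example with ReLU activations, (b) and (c) hold with $L^2$ in place of $L$.*

Thus, when $\Lambda\in\mathcal G$ and $K$ is a large enough power of $\ln n$, the optimal depth is $\kappa$ up to polylogarithmic factors.

We outline the lower bound. Let $X,X'$ be independent standard Gaussian inputs. Obtain $X^i$ from $X$ by replacing $x_i$ with $x_i'$, and obtain $X^{ij}$ by replacing both tokens. Put
$$\Delta_{ij}g=g(X^{ij})-g(X^i)-g(X^j)+g(X).$$
Let $\omega_{ij}$ indicate that, on input $X^{ij}$, key $j$ has the largest score in row $i$ of $M$. Define the *importance* of position $(i,j)$ by
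$$\mathrm{Imp}_{ij}(g)=D_i\,\mathbb E\big[\omega_{ij}\operatorname{sgn}(v_j')\,(\Delta_{ij}g)_i\big].$$
This depends only on the function $g$, and not on its attention maps. Let $M^\circ$ consist of the pairs in $M$ with $i\ne j$ and $D_i\ge2$.

**Step 1:** Positions in $M^\circ$ have constant importance for $F_M$, and hence for a good approximation $g$.

**Step 2:** On a typical input, every hidden coordinate has small total influence, summed over the tokens. So each position holds, fractionally, only a few tokens.

**Step 3:** Tokens $i$ and $j$ interact only when their influences lie at the two ends of a mask entry, or at the same position.

**Step 4:** Conditioning on $j$ being the best match for $i$ barely raises the chance of such a meeting. We can therefore round the influences to maps $\varphi,\psi$, and obtain for every distribution $\lambda$
$$\sum_{(i,j)\in M^\circ}\lambda(i,j)\,\mathrm{Imp}_{ij}(g)\le (K\ln n)^C L\,\tau(\lambda). \tag{2}$$

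Steps 1 and 4 give (c), and greedy covering gives (b). The detailed proof is in Appendix A. Part (a) is proved in Appendix B.

## 4. Which Mask Is Better?

By Theorem 1, it remains to estimate covering numbers. The lower bounds in Sections 4.1 and 4.2 come from bounding the overlap of one copy with a target whose rows have comparable sizes. By part (c), they also hold for average error.

Besides (1), there is one general upper bound:
$$\kappa(M,G)=O\big((n^2/|G|)\ln n\big). \tag{3}$$
Indeed, independent random permutations $\varphi,\psi$ cover each pair with probability $|G|/n^2$.

### 4.1 Local and Global Attention

Let $k$ divide $n$. Let $\mathrm{Blk}_k$ be block diagonal with $k\times k$ blocks, let $\mathrm{Win}_k=\{|i-j|\le k\}$, and let $\mathrm{Glob}_k=\{\min(i,j)\le k\}$. The strided mask $\{i\equiv j \bmod n/k\}$ is a relabelling of $\mathrm{Blk}_k$.

**Proposition 2.** *Block, window and strided masks cover one another with at most three copies, and each covers $\mathrm{Glob}_k$ with at most two. In contrast,*
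$$\kappa(\mathrm{Blk}_k,\mathrm{Glob}_k)=\Theta(\min(k,n/k)).$$

*Proof.* Any union of $n/k$ rectangles of size $k\times k$ is a copy of $\mathrm{Blk}_k$. The window is covered by $3n/k$ such rectangles and the global mask by $2n/k$. Also $\mathrm{Blk}_k\subseteq\mathrm{Win}_k$.

A copy of $\mathrm{Glob}_k$ lies in the union of $k$ rows and $k$ columns. It therefore contains at most $2k^2$ of the $nk$ entries of $\mathrm{Blk}_k$, while a copy of $I$ contains at most $n$. Conversely, $n/k$ copies of $\mathrm{Glob}_k$ suffice, as do $k$ copies of $I$. ∎

### 4.2 Learned Masks

We use the following Chernoff bound. If $N$ is a sum of independent indicators with mean at most $\mu$, then $\Pr[N\ge2\mu+u]\le e^{-u}$.

**Theorem 3.** *Let $\mathcal G$ contain at most $n^n$ masks, each with at most $nb$ entries, where $b\ge1$. Let $C\ln n\le k\le n/2$. Form a symmetric mask $M$ by including each unordered off-diagonal pair independently with probability $k/n$. With probability $1-o(1)$,*
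$$\kappa(M,\mathcal G)=\Omega\big(\min(k/\ln n,\ n/b)\big).$$

*Proof.* There are at most $(n^n+1)n^{2n}$ copies, each with at most $nb$ entries. Apply the Chernoff bound to unordered pairs with $u=4n\ln n$. With probability $1-o(1)$, every copy contains at most $4kb+8n\ln n$ entries of $M$. With probability $1-o(1)$, all row sizes also lie in $[k/2,2k]$. ∎

By (1) and (3), this is tight up to logarithms for masks with $nb$ entries. Taking $b=k$, every fixed mask needs about $\min(k,n/k)$ layers to imitate a single head of the same sparsity. At $k=\sqrt n$, this is about $\sqrt n$ layers.

The structured masks of Shi et al. (2021) are Toeplitz apart from their first and last rows and columns. There are at most $2^n$ of them. They therefore pay the same price, even if every head chooses its mask after seeing $M$. Nevertheless, no fixed mask can replace this smaller search space either.

**Theorem 4.** *Let $C\ln n\le k\le n^{3/4}/4$, and let $G$ be a symmetric mask with at most $nk$ entries. There is a symmetric Toeplitz mask $M$, with no diagonal and $\Theta(k)$ entries in every row, such that*
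$$\kappa(M,G)=\Omega(k^{1/3}/\ln n).$$

*Proof.* A Toeplitz mask has too little randomness for a union bound over copies. We subsample the copies first, as is done for random Cayley graphs (see Alon, 2013).

Choose a power of two $m\in[k^{4/3},2k^{4/3})$, so that $m\le n/2$. Include each element of $[m]$ in a set $S$ independently with probability $p=k/m$. Let $M=\{(i,j):|i-j|\in S\}$. With probability $1-o(1)$, $|S|\in[k/2,2k]$. Each row has between $|S|$ and $2|S|$ entries.

A *sample* consists of sets $A,B\subseteq[n]$ and maps $\varphi:A\to[n]$, $\psi:B\to[n]$. Put $Y=|A|+|B|$ and $Z=|G\cap(A\times B)|$. Let $N$ count the elements of $S$ of the form $\psi(b)-\varphi(a)$ with $(a,b)\in G\cap(A\times B)$. At most $(2n^2)^Y$ samples have a given $Y$. So with probability $1-o(1)$, every sample satisfies
$$N\le2pZ+4Y\ln n. \tag{4}$$
Fix $S$ with these properties.

Suppose a copy $(\varphi,\psi)$ of $G$ contains $U$ pairs $(i,i+s)$ with $s\in S$. Choose one preimage in $G$ for each pair. Divide $[n]$ into intervals of length $m$, and pick one, $J$, uniformly. Independently with probability $m^{-1/2}$, put each $a$ with $\varphi(a)\in J$ into $A$, and each $b$ with $\psi(b)$ in $J$ or the next interval into $B$. Then $\mathbb EY\le3\sqrt m$ and $\mathbb EZ\le k$.

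For fixed $J$ and $s$, consider the chosen preimages of pairs $(i,i+s)$ with $i\in J$. Their number is some $U_{J,s}\le m$. They have distinct first coordinates and distinct second coordinates, so they survive independently, each with probability $1/m$. Hence $s$ is counted with probability at least $U_{J,s}/(2m)$, and $\mathbb EN\ge U/(2n)$.

Taking expectations in (4) gives
$$U/(2n)\le 2k^2/m+12\sqrt m\ln n=O(k^{2/3}\ln n).$$
Since $G$ is symmetric, the same bound holds for pairs $(i+s,i)$. Copies of $I$ satisfy it trivially, and $|M|\ge nk/2$. ∎

### 4.3 Pruning

**Proposition 5.** *Let $G\subseteq M$ be symmetric masks.*

1. *If $|M\setminus G|\le sn$ for an integer $s$, then $\kappa(M,G)\le s+1$.*
2. *If $M$ is Toeplitz with offsets at most $n/2$, and $G$ keeps at least a fraction $p$ of each diagonal of $M$, then $\kappa(M,G)=O(p^{-1}\ln n)$.*
3. *If $M$ is random as in Theorem 3, and $G$ keeps each unordered pair independently with probability $1/2$, then $\kappa(M,G)=\Omega(\min(k/\ln n,n/k))$ with probability $1-o(1)$.*

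*Proof.* For the first claim, use $G$ and $s$ copies of $I$. For the second, a random cyclic shift $\varphi=\psi$ covers each entry of $M$ with probability at least $p/2$.

For the third, condition on $G$. The remaining unordered pairs lie in $M$ independently, each with probability at most $k/n$. With probability $1-o(1)$, $|G|\le nk$ and $|M\setminus G|\ge nk/4$. Now apply the count in Theorem 3 to $M\setminus G$. ∎

So any $n$ positions, including the diagonal, can be removed at the cost of one extra copy. A Toeplitz mask tolerates heavy random pruning, whereas a typical unstructured mask cannot cheaply replace half of its own entries.

## 5. Conclusion

For stable Transformers with routing heads, the cost of replacing one attention mask by another is a covering number. This ranks local and global attention, shows that there is no best sparse mask, and separates fixed, Toeplitz and unstructured masks by polynomial factors.

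The results are asymptotic, and the powers of $K$ and $\ln n$ are not optimized. They concern expressive power rather than training. For nonsmooth activations, the depth is determined only between about $\sqrt\kappa$ and $\kappa$. Networks that amplify perturbations by a large power of $n$ lie outside the theorem.

## Appendix A. Proof of the Lower Bound

By (1), we may assume $K,L\le n$. Write $y\lesssim z$ for $y\le(K\ln n)^Cz$. The symbols $\mathbb E'$ and $\Pr'$ refer to $X'$ with $X$ fixed. The keys are exchangeable, so $\mathbb E\omega_{ij}=1/D_i$.

### A.1 Proof for Step 1

**Lemma 6.** *Under the hypothesis of (b), $\mathrm{Imp}_{ij}(g)\ge1/5$ on $M^\circ$. Under the hypothesis of (c), $\sum_{M^\circ}\lambda_M(i,j)\mathrm{Imp}_{ij}(g)\ge1/15$.*

*Proof.* The value $v_j'$ is independent of $(\omega_{ij},X,X^i)$. So for both $f=g$ and $f=F_M$,
$$\mathrm{Imp}_{ij}(f)=D_i\,\mathbb E\big[\omega_{ij}\operatorname{sgn}(v_j')\big(f(X^{ij})_i-f(X^j)_i\big)\big]. \tag{5}$$
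In particular,
$$\mathrm{Imp}_{ij}(F_M)=\sqrt{2/\pi}\,\Big(D_i\mathbb E[\omega_{ij}A_{ij}(X^{ij})]-D_i\mathbb E[\omega_{ij}A_{ij}(X^j)]\Big).$$

By exchangeability, the first term in parentheses is $\mathbb E\max_uA_{iu}$. Given the query $q$, the scores are $\|q\|_2z_u$ for independent standard Gaussians $z_u$. Gaussian integration by parts gives
$$\|q\|_2\,\mathbb E_z\Big[1-\sum_uA_{iu}^2\Big]=\mathbb E_z\sum_uz_uA_{iu}\le\sqrt{2\ln n}.$$
Since $\max_u A_{iu}\ge\sum_uA_{iu}^2$ and $r\ge\ln^8n$, the first term is $1-o(1)$.

For the second term, fix everything except $q_i'$. As $D_i\ge2$, almost surely key $j$ cannot win for both $q_i'$ and $-q_i'$. The term is thus at most $\frac12D_i\mathbb EA_{ij}(X^j)=\frac12$. Hence $\mathrm{Imp}_{ij}(F_M)\ge1/3$.

Put $e_i=|g_i-(F_M)_i|$. By (5), the two importances differ by at most
$$D_i\,\mathbb E\big[\omega_{ij}\big(e_i(X^{ij})+e_i(X^j)\big)\big]. \tag{6}$$
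In case (b), a Gaussian input leaves the box with superpolynomially small probability. Also $|g_i|\le n$ and $\mathbb E(F_M)_i^2\le1$. By Cauchy–Schwarz, (6) is at most $1/10+o(1)$.

In case (c), the joint law of $(X^j,X^{ij})$ is the same for every $j\ne i$, and exactly one key wins. So the $\lambda_M$-weighted sum of (6) is at most $\frac2n\sum_i\mathbb Ee_i(X)\le1/10$. Finally, $\lambda_M(M^\circ)\ge1/2$ and $1/6-1/10=1/15$. ∎

### A.2 Proof for Step 2

We need an influence bound for all hidden coordinates simultaneously, so a bound in expectation is not enough. We use the Maurey–Pisier inequality (Pisier, 1986): for Lipschitz $u$ and independent standard Gaussian vectors $x,x'$,
$$\mathbb E|u(x)-u(x')|\le\sqrt{\pi/2}\;\mathbb E\|\nabla u(x)\|_2 .$$

**Lemma 7.** *Let $f:\mathbb R^{n\times d}\to[0,1]$ be $1$-Lipschitz. With probability at least $1-n^{-10}$ over $X$,*
$$\sum_i\mathbb E'|f(X^i)-f(X)|\le C\ln^2n.$$

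*Proof.* For $\eta,s>0$ and $t\in\mathbb R$, let
$$E=\Big\{X: f(X)\ge t+\eta,\ \ \sum_i{\Pr}'[f(X^i)\le t-\eta]\ge s\Big\}.$$
Suppose $E$ is nonempty, and put $u(X)=(1-\operatorname{dist}_\infty(X,E)/\eta)_+$.

If $u(X)>0$, some $Y\in E$ has $\|X-Y\|_\infty<\eta$, and so $f(X)>t$. Use the same replacement token in $X^i$ and $Y^i$. Whenever $f(Y^i)\le t-\eta$, we have $f(X^i)<t$, and therefore $u(X^i)=0$.

Now $\|\nabla u\|_1\le1/\eta$ almost everywhere. Apply the Maurey–Pisier inequality to $u^m$ in each token, and then Hölder's inequality:
$$s\,\mathbb Eu^m\le\sum_i\mathbb E|u(X)^m-u(X^i)^m|\le\frac{2m}\eta\mathbb Eu^{m-1}\le\frac{2m}\eta(\mathbb Eu^m)^{1-1/m}.$$
Thus $\Pr(E)\le\mathbb Eu^m\le(2m/(\eta s))^m$. Taking $m=\lceil12\ln n\rceil$ and $s=2em/\eta$ makes this at most $n^{-12}$.

Apply this to $f$ and $-f$, all $\eta\in\{1,1/2,\dots,1/n\}$, and all $t\in\eta\mathbb Z\cap[-1,1]$. There are $O(n)$ such sets. Suppose $X$ lies in none of them, and choose $t\in\eta\mathbb Z$ with $f(X)-2\eta<t\le f(X)-\eta$. A drop of at least $3\eta$ takes $f$ below $t-\eta$, and is possible only if $t\in[-1,1]$. Treating increases in the same way gives
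$$\sum_i{\Pr}'\big[|f(X^i)-f(X)|\ge3\eta\big]\le4em/\eta .$$
Changes of size in $[3\eta,6\eta)$ therefore contribute $O(m)$ to the sum in the lemma. Changes below $3/n$ contribute at most $3$. Summing over $\eta$ proves the claim. ∎

For a sublayer $\ell\ge2$, the *features at position $a$* are the coordinates of its input state at $a$, together with the logarithms of its softmax normalizers in row $a$. Empty rows are omitted. There are at most $2K$ features.

Scores are bilinear in bounded states, and log-sum-exp is $1$-Lipschitz. So each feature, as a function of $X$, has Lipschitz constant and oscillation at most some common $K_1\lesssim1$, whatever the additive masks are. Define
$$P^\ell_{ia}=K_1^{-1}\max_f|f(X^i)-f(X)|\in[0,1],$$
where $f$ ranges over these features. By Lemma 7, with probability at least $1-2n^{-7}$,
$$\sum_i\mathbb E'P^\ell_{ia}\le \Gamma:=CK\ln^2n\quad\text{for all }\ell,a. \tag{7}$$

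### A.3 Proof for Step 3

Let $\mathcal G_\ell$ consist of $I$ and the masks used in sublayer $\ell$. Put
$$\mu_{ij}^{\ell,G}=\max_{(a,b)\in G}P^\ell_{ia}P^\ell_{jb}.$$

**Lemma 8.** *For $i\ne j$ and all $X,X'$,*
$$\|\Delta_{ij}g\|_\infty\lesssim\sum_{\ell\ge2}\sum_{G\in\mathcal G_\ell}\mu_{ij}^{\ell,G}.$$
*Without condition 3, the same holds with each $\mu$ replaced by $\sqrt\mu$.*

*Proof.* Let $h^\ell$ be the state after sublayer $\ell$. Define
$$\hat h^\ell=h^\ell(X^i)+h^\ell(X^j)-h^\ell(X),\qquad \varepsilon_\ell=\|T_\ell(\hat h^{\ell-1})-\hat h^\ell\|_\infty .$$
The entries of $\hat h^\ell$ are bounded by $3R$. Since $T_1$ is token-wise, $\hat h^1=h^1(X^{ij})$.

If every $\varepsilon_\ell\le1$, then both $T_\ell(\hat h^{\ell-1})$ and $\hat h^\ell$ lie in the box of condition 2. Apply the remaining sublayers to both and telescope over $\ell$. This gives $\|\Delta_{ij}g\|_\infty\le K\sum_\ell\varepsilon_\ell$. If some $\varepsilon_\ell>1$, use $\|\Delta_{ij}g\|_\infty\le4R$ instead. In either case it suffices to bound $\varepsilon_\ell$. We drop the index $\ell$.

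**Token-wise sublayers.** At position $a$, the error is
$$f(h+\delta+\delta')-f(h+\delta)-f(h+\delta')+f(h),$$
where $\|\delta\|_\infty\lesssim P_{ia}$ and $\|\delta'\|_\infty\lesssim P_{ja}$. By condition 3, its norm is $\lesssim P_{ia}P_{ja}$. Using only the Lipschitz bound, it is $\lesssim\min(P_{ia},P_{ja})\le\sqrt{P_{ia}P_{ja}}$.

**Attention sublayers.** The skip connection is linear and contributes nothing. Fix a head with mask $G$ and a nonempty row $a$. Put $\mu=\mu_{ij}^G+\mu_{ij}^I$. Since $G$ is symmetric, every $b$ in this row satisfies
$$(P_{ia}+P_{ib})(P_{ja}+P_{jb})\le4\mu. \tag{8}$$

Write the nonzero attention weights on inputs $X,X^i,X^j$ as $A_b$, $A_be^{\alpha_b}$, $A_be^{\beta_b}$. The log-normalizer is a feature at $a$, so
$$|\alpha_b|\lesssim P_{ia}+P_{ib},\qquad|\beta_b|\lesssim P_{ja}+P_{jb}.$$
By bilinearity of the scores, the weights at $\hat h$ are proportional to $U_b=A_be^{\alpha_b+\beta_b+\gamma_b}$, where $|\gamma_b|\lesssim P_{ia}P_{jb}+P_{ja}P_{ib}$. By (8), both $|\alpha_b\beta_b|$ and $|\gamma_b|$ are $\lesssim\mu$. We may assume that both are at most $1$ for all $b$. Otherwise $1\lesssim\mu$, and the bound follows because the head's output is bounded.

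Let $\hat A_b=A_b(e^{\alpha_b}+e^{\beta_b}-1)$. These numbers sum to $1$. One of $|\alpha_b|,|\beta_b|$ is at most $1$, so
$$\max(1,e^{\alpha_b})\max(1,e^{\beta_b})\le e(1+e^{\alpha_b}+e^{\beta_b}).$$
It follows that $\sum_bA_be^{\alpha_b+\beta_b}\le3e$, and that
$$\sum_b|A_be^{\alpha_b+\beta_b}-\hat A_b|=\sum_bA_b|e^{\alpha_b}-1||e^{\beta_b}-1|\le3e\max_b|\alpha_b\beta_b| .$$
Hence $\|U-\hat A\|_1\lesssim\mu$. Normalizing $U$ moves it by $|\sum_bU_b-1|\lesssim\mu$ in $\ell_1$. So we may replace the true weights at $\hat h$ by $\hat A$.

Write the values on inputs $X,X^i,X^j$ as $u_b$, $u_b+\delta_b$, $u_b+\delta_b'$. Then
$$\begin{aligned}\hat A_b(u_b+\delta_b+\delta'_b)={}&A_be^{\alpha_b}(u_b+\delta_b)+A_be^{\beta_b}(u_b+\delta_b')-A_bu_b\\&+A_b(e^{\alpha_b}-1)\delta_b'+A_b(e^{\beta_b}-1)\delta_b .\end{aligned}$$
Summed over $b$, the first line is exactly this head's contribution to $\hat h^\ell$. The second line sums to a vector of norm $\lesssim\mu$. This follows from (8), the inequality $|e^\alpha-1|\le|\alpha|(1+e^\alpha)$, and the bounds $\|\delta_b\|_\infty\lesssim P_{ib}$ and $\|\delta'_b\|_\infty\lesssim P_{jb}$. Summing over heads finishes the proof. ∎

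### A.4 Proof for Step 4

The event $\omega_{ij}=1$ correlates the two new tokens. A network might exploit this by sending similar tokens to the same position. The next lemma shows that it gains little. It is in the spirit of Klartag and Regev (2011) and O'Donnell et al. (2014).

**Lemma 9.** *Fix $(i,j)\in M^\circ$. With probability at least $1-n^{-10}$ over $X$, all measurable $f,f':\mathbb R^d\to[0,1]$ satisfy*
$$D_i\,\mathbb E'[\omega_{ij}f(x_i')f'(x_j')]\le C\ln^2n\cdot\mathbb Ef\cdot\mathbb Ef'+n^{-8}.$$

*Proof.* If $D_i\le80\ln n$, use $\omega_{ij}\le1$. Otherwise put $p=40\ln n/D_i<1/2$, and choose $t$ with $\Pr[N(0,1)\ge t]=p$. Then $0<t\le\sqrt{2\ln n}$ and $e^{-t^2/2}\le C(1+t)p$.

Let $\theta=q_i'/\|q_i'\|_2$. Call $\theta$ *bad* if $\theta\cdot k_u<t$ for every $u\notin\{i,j\}$ in row $i$. This has probability at most $(1-p)^{D_i-2}\le n^{-20}$. By Markov's inequality, for all but an $n^{-10}$ fraction of $X$, the bad directions have measure at most $n^{-10}$. For other directions,
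$$\omega_{ij}\le\mathbf 1[\theta\cdot k_j'\ge t]\le e^{-t^2/2}\exp(t\,\theta\cdot k_j'-t^2/2). \tag{9}$$

Let $\Psi(k)=\mathbb E_{x_i'}[f(x_i')\exp(t\theta\cdot k-t^2/2)]$ and $m=\lceil\ln n\rceil$. Take independent tokens $y_1,\dots,y_m$ with query directions $\theta_1,\dots,\theta_m$, and put $Z=\sum_{u<u'}\theta_u\cdot\theta_{u'}$. Integrating over Gaussian $k$ and using Hölder's inequality gives
$$\mathbb E\Psi^m=\mathbb E\Big[e^{t^2Z}\prod_uf(y_u)\Big]\le(\mathbb Ef)^{m-1}\big(\mathbb Ee^{mt^2Z}\big)^{1/m}.$$
A uniform unit vector in $\mathbb R^r$ satisfies $\mathbb Ee^{\theta\cdot y}\le e^{\|y\|_2^2/(2r)}$. Integrating $\theta_m,\dots,\theta_1$ in turn gives $\mathbb Ee^{mt^2Z}\le e^{m^5t^4/(2r)}\le e$. A second use of Hölder's inequality yields
$$\mathbb E[\Psi(k_j')f'(x_j')]\le e(\mathbb Ef\,\mathbb Ef')^{1-1/m}\le e^{11}(\mathbb Ef\,\mathbb Ef'+n^{-10}).$$
Combine this with (9) and $D_ie^{-t^2/2}\le C\ln^2n$. Bad directions contribute at most $n^{-9}$. ∎

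Two tokens may meet at many mask entries at once, and these meetings must be counted only once. We use an elementary case of the relation between thresholds and expectation thresholds (Kahn and Kalai, 2007).

**Lemma 10.** *Form $A,B\subseteq[n]$ by including elements independently with probabilities $p_a$ and $p_b'$. Let $\pi=\Pr[G\cap(A\times B)\neq\emptyset]$. There are sets $U,V\subseteq[n]$ such that*
$$\min\Big(1,\ \sum_{a\in U}p_a+\sum_{b\in V}p_b'+\sum_{\substack{(a,b)\in G\\a\notin U,\ b\notin V}}p_ap_b'\Big)\le12\pi .$$

*Proof.* Let $U=\{a:\sum_{b:(a,b)\in G}p'_b\ge1\}$, and define $V$ symmetrically. Call the three sums $s_1,s_2,s_3$.

If $A$ meets $U$, then $B$ completes an entry of $G$ with conditional probability at least $1-1/e$. So $\pi\ge(1-e^{-s_1})(1-1/e)\ge\min(1,s_1)/4$, and likewise for $s_2$.

Let $N$ count the entries in the third sum that lie in $A\times B$. Then $\mathbb EN=s_3$, and the definitions of $U,V$ give $\mathbb EN^2\le s_3^2+3s_3$. Thus $\pi\ge s_3/(s_3+3)\ge\min(1,s_3)/4$. ∎

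**Proof of (2).** Fix $X$ satisfying (7) and the conclusion of Lemma 9 for all pairs. Fix $\ell$ and $G\in\mathcal G_\ell$, and set $p_{ia}=\mathbb E'P^\ell_{ia}/\Gamma$. By (7), $\sum_ip_{ia}\le1$.

Choose all values $\varphi(a)$ and $\psi(a)$ independently, each equal to $i$ with probability $p_{ia}$. Assign any leftover probability arbitrarily, which can only increase coverage. Let $\pi_{ij}$ be the probability that the resulting copy of $G$ contains $(i,j)$. Then
$$\sum_{i,j}\lambda(i,j)\pi_{ij}\le\tau(\lambda). \tag{10}$$

For $(i,j)\in M^\circ$, take $U,V$ from Lemma 10 with probabilities $p_{ia}$ and $p_{jb}$. We have both $\mu_{ij}^{\ell,G}\le1$ and
$$\mu^{\ell,G}_{ij}\le\sum_{a\in U}P^\ell_{ia}+\sum_{b\in V}P^\ell_{jb}+\sum_{\substack{(a,b)\in G\\a\notin U,\ b\notin V}}P^\ell_{ia}P^\ell_{jb}.$$
With $X$ fixed, $P^\ell_{ia}$ depends only on $x_i'$, and $P^\ell_{jb}$ only on $x_j'$. Apply Lemma 9 to every term of both bounds, using constant functions where needed. Lemma 10 then gives
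$$D_i\,\mathbb E'[\omega_{ij}\mu_{ij}^{\ell,G}]\lesssim\pi_{ij}+n^{-5}.$$

The excluded inputs $X$ have probability at most $3n^{-7}$, and $D_i\omega_{ij}\mu_{ij}^{\ell,G}\le n$ always. Using (10) and $\tau(\lambda)\ge1/n$, we obtain
$$\sum_{M^\circ}\lambda(i,j)D_i\,\mathbb E[\omega_{ij}\mu_{ij}^{\ell,G}]\lesssim\tau(\lambda). \tag{11}$$
There are at most $(K+1)L$ pairs $(\ell,G)$. Summing (11) and applying Lemma 8 proves (2). ∎

**Proof of Theorem 1(b) and (c).** Part (c) follows from Lemma 6 and (2) with $\lambda=\lambda_M$.

For (b), let $\lambda$ be uniform on any nonempty subset of $M^\circ$. Lemma 6 and (2) show that one copy covers at least a fraction $1/(L(K\ln n)^C)$ of that subset. Repeating this on the uncovered pairs covers $M^\circ$ with $\lesssim L$ copies. The at most $2n$ pairs in $M\setminus M^\circ$ need two more.

Without condition 3, note that the weights $\lambda(i,j)D_i\omega_{ij}$ have total expectation at most $1$. By Cauchy–Schwarz, (11) holds with $\sqrt\mu$ on the left and $\sqrt{\tau(\lambda)}$ on the right. Hence (2) holds with $L\sqrt{\tau(\lambda)}$ in place of $L\tau(\lambda)$, and the same argument gives both bounds for $L^2$. ∎

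## Appendix B. Proof of the Upper Bound

### B.1 Routing

Call $\pi:[n]\to[n]$ a *move* if every $(a,\pi(a))$ lies in $\Lambda\cup I$, and every position has at most one preimage other than itself.

Every map $\varphi:[n]\to[n]$ is a composition of $O(\log n)$ moves. This is the generalized connector construction (Thompson, 1978), which we recall. By Beneš (1965), a permutation of $[n]$ is a product of $2\log_2n-1$ permutations, each swapping disjoint pairs along one hypercube coordinate. These are moves.

Divide $[n]$ into intervals of lengths $|\varphi^{-1}(i)|$. First permute each required token to the left end of its interval. Next, for $t=0,1,\dots$, let each position at offset in $[2^t,2^{t+1})$ within its interval copy from the position $2^t$ to its left. Finally, permute the copies to their destinations.

A move takes two sublayers. A head supported on $\Lambda$, with at most one allowed entry per row, copies a register into a zero buffer. A token-wise map then overwrites the register where needed and clears the buffer.

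### B.2 Partial Softmax Sums

Represent a nonempty set of keys for query $q$ by the pair
$$z=\ln\sum_be^{q\cdot k_b},\qquad o=e^{-z}\sum_be^{q\cdot k_b}v_b .$$
As in online softmax (Milakov and Gimelshein, 2018), pairs for disjoint sets can be merged two at a time. In any order, the result is
$$\Big(\ln\sum_ue^{z_u},\ \sum_u\operatorname{softmax}(z)_u\,o_u\Big). \tag{12}$$

A head returns $o$ but not $z$. To obtain $z$ stably, let $\bar k(\theta)$ be the mean key under weights proportional to $e^{\theta q\cdot k_b}$. For a set of $D$ keys,
$$z=\ln D+\int_0^1q\cdot\bar k(\theta)\,d\theta .$$
The integrand is nondecreasing. If scores and values are bounded by $B_1=B^{O(1)}$, then
$$\tilde z=\ln D+q\cdot\frac1m\sum_{u=1}^m\bar k(u/m) \tag{13}$$
is within $2B_1/m$ of $z$. It is computed by $m$ heads and one token-wise map.

### B.3 The Network

Fix a cover of $M$ by $\kappa$ copies. Assign each pair of $M$ to exactly one copy, and to exactly one preimage entry in that copy.

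The embedding clips its input to $[-B,B]$ and stores $(q_i,k_i,v_i)$ in a register that is never changed. Each position also has an accumulator and work registers. For each copy $(G,\varphi,\psi)$, perform the following round.

1. Reset the work registers. Route $q_{\varphi(a)}$ and $(k_{\psi(a)},v_{\psi(a)})$ to each position $a$.
2. Use the additive mask to retain only the assigned entries of $G$. Compute $(\tilde z,o)$ in each nonempty row. For $G=I$, compute the pair by a token-wise map.
3. Run the moves for $\varphi$ in reverse, merging pairs that reach the same position. Position $i$ then holds the merge over $\varphi^{-1}(i)$. Merge this into its accumulator.

In stage 3, one head per move suffices, because $\Lambda$ is symmetric and each position receives from at most one other position. Which registers are empty depends only on the position and the sublayer, so this is built into the token-wise maps. The total depth is $O(\kappa\log n)$.

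**Accuracy.** Output the second component of each accumulator, or zero for an empty row. By (12) and (13), every attention weight is correct within a factor $e^{\pm4B_1/m}$. Taking $m=B^{O(1)}$ gives error at most $1/B$.

**Stability.** The width, number of heads, weights, registers and second derivatives are all bounded by $(B\ln n)^{O(1)}$. For condition 2, start at any sublayer from any state in its domain. Work registers are reset in each round, and the stored tokens never change. So each later coordinate is obtained by copying, at most one addition of the initial buffer, at most one application of stage 2, and an iterated merge.

Copying is $1$-Lipschitz. The embedding and stage 2 are $(B\ln n)^{O(1)}$-Lipschitz on the relevant domains. By (12), an iterated merge has Lipschitz constant at most $1+2\max_u\|o_u\|_\infty$, however many pairs it combines. The network is therefore $(B\ln n)^C$-stable, which proves Theorem 1(a). ∎
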